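# The mean rate of convergence of the EM method for images corrupted by Poisson and Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2008, Benvenuto *et al* studied the expectation-maximization (EM) iteration for the maximum-likelihood (ML) reconstruction of images with Poisson and Gaussian noise. They showed that its limit, if there is one, is an ML solution. We determine how fast the iteration converges when the data are drawn from the noise model itself. We fix a non-negative imaging matrix without zero rows or columns, an object, a background, a positive read-out variance and a positive initial guess. No injectivity or nondegeneracy is assumed. We first show that the iterates converge for all data, and geometrically with probability one. Next, we prove our main result: the expected excess of the negative log-likelihood over its minimum after $k$ steps is asymptotic to $\pi^2\kappa/(3k^3)$, where $\kappa>0$ is an explicit integral independent of the initial guess. Moreover, the expected number of steps needed to bring this excess below $\varepsilon$ has exact order $\ln^2(1/\varepsilon)$. The constants depend on the fixed parameters, and both laws can fail without read-out noise.

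## 1. Introduction

An image recorded by a charge-coupled-device camera carries the Poisson fluctuations of the photoelectron counts and the Gaussian read-out noise of the amplifier. The maximum-likelihood (ML) approach that accounts for both goes back to Llacer and Nuñez [9] and Snyder *et al* [14]. We recall it following Benvenuto *et al* [2].

Let $x\in\mathbb R^n$, $x\ge0$, be the object, $y\in\mathbb R^m$ the image and $b\ge0$ a known background. The imaging matrix satisfies

$$H_{ij}\ge0,\qquad h_j=\sum_iH_{ij}>0,\qquad \sum_jH_{ij}>0. \tag{1}$$

The $y_i$ are independent. Each is the sum of a Poisson variable with mean $(Hx+b)_i$ and an independent centered Gaussian variable with known variance $\sigma^2>0$. If

$$p(s;y_i)=\sum_{\ell=0}^\infty\frac{s^\ell}{\ell!}e^{-(\ell-y_i)^2/2\sigma^2},\qquad q=\frac{\partial p}{\partial s}, \tag{2}$$

then the negative log-likelihood is, up to a constant,

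$$J(x)=\sum_i\big\{(Hx+b)_i-\ln p((Hx+b)_i;y_i)\big\}. \tag{3}$$

The expectation-maximization (EM) method for minimizing $J$ over $x\ge0$ is, with componentwise operations,

$$x^{(k+1)}=\frac{x^{(k)}}h\,H^T\frac{q(Hx^{(k)}+b;y)}{p(Hx^{(k)}+b;y)},\qquad x^{(0)}>0. \tag{4}$$

We measure its progress by the gap and by the number of iterations needed for accuracy $\varepsilon$,

$$\Delta_k=J(x^{(k)})-\min J,\qquad k_\varepsilon=\min\{k:\Delta_k\le\varepsilon\}. \tag{5}$$

It is shown in [2] that $J$ is convex and has minimizers, and that the limit of (4), if it exists, is one of them (proposition 4 of that paper). Convergence itself is left open there. Later work on this noise model includes a different convergent algorithm for the exact likelihood [3] and EM-type methods for the shifted Poisson approximation [11].

More is known for pure Poisson noise, where EM is the Richardson–Lucy method. Its convergence is classical [5, 6, 16], and the best general bound on its gap that we know in the literature is $O(1/k)$ [4, 8, 18], which gives $k_\varepsilon=O(1/\varepsilon)$. For the related Arimoto–Blahut algorithm, Nakagawa *et al* [12] connect geometric convergence with strict complementarity, and they study the degenerate case by a second-order recurrence. Strict complementarity is generic in suitably perturbed optimization problems [15], and the convergence time of a flow for random linear programs is analyzed in [1]. None of these results gives the mean behavior of (4), because geometric rates deteriorate without bound near degenerate data.

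In this paper $y$ is generated by the above model from an arbitrary fixed object $\bar x\ge0$. We denote its density by $p_Y$ and the expectation by $\mathbb E$. The initial guess is a fixed positive vector or, more generally, a measurable function of the data with

$$|\ln x_j^{(0)}|\le C(1+|y|), \tag{6}$$

where $|\cdot|$ is the Euclidean norm. These assumptions, together with (1) and $\sigma>0$, are in force throughout. For fixed $H,b,\sigma,\bar x$ we prove that

$$\lim_{k\to\infty}k^3\,\mathbb E\Delta_k=\frac{\pi^2}3\kappa\in(0,\infty),\qquad c\ln^2\frac1\varepsilon\le\mathbb E\,k_\varepsilon\le C\ln^2\frac1\varepsilon\quad(\varepsilon\text{ small}). \tag{7}$$

The constant $\kappa$ is given in (28). The matrix may have a null space, so the ML solution need not be unique.

The exponent has a simple origin. At step $k$, the data that matter lie at distance of order $1/k$ from a set of degenerate data. They have probability of order $1/k$ and a gap of order $1/k^2$. Most of the work consists in finding estimates that remain uniform when several degeneracies approach each other.

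Section 2 describes the ML solutions and their distribution. Section 3 proves convergence and the uniform estimates. Section 4 proves (7), using an asymptotic formula derived in the appendix. Section 5 discusses the scope of the results.

## 2. The solutions of the ML problem

Replacing $x_j$ by $h_jx_j$ and the column $H_j$ by $H_j/h_j$ does not change $\Delta_k$. We therefore assume $h=1$, so that $|H_j|\le1$ and $\sum_i(Hx)_i=\sum_jx_j$.

The letters $c,C$ denote positive constants independent of $y$, $k$ and $\varepsilon$. To follow the dependence on the data, we put $M=e^{1+|y|}$ and write $B$ for a quantity of the form $M^C$. The values of $c,C,B$ may change at each occurrence, unless they carry a subscript. We also set $w_\pm=\max(\pm w,0)$ and

$$f_i(s)=\ln p(s+b_i;y_i),\qquad u_i(s)=f_i'(s).$$

**Lemma 1.** *There is an infinite sequence of positive numbers $\alpha_\ell$, depending only on $\sigma$, such that $\sum1/\alpha_\ell<\infty$ and*

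$$u_i(s)=\sum_\ell\frac1{s+\beta_{i\ell}},\qquad\beta_{i\ell}=b_i+\alpha_\ell e^{-y_i/\sigma^2}. \tag{8}$$

*For $s\ge0$, the function $u_i$ is decreasing, $su_i(s)$ is increasing, and $y_i\mapsto u_i(s)$ is a diffeomorphism of $\mathbb R$ onto $(0,\infty)$. On any interval $0\le s\le M^C$,*

$$B^{-1}\le u_i,\ -u_i',\ \partial u_i/\partial y_i\le B,\qquad|u_i''|\le B. \tag{9}$$

**Proof.** We have $p(s;y_i)=e^{-y_i^2/2\sigma^2}P(se^{y_i/\sigma^2})$, where $P(z)=\sum\theta^{\ell^2}z^\ell/\ell!$ and $\theta=e^{-1/2\sigma^2}$. A classical theorem of Laguerre states that, for $0<\theta<1$, this function has only real zeros (see [17] and the references there). The zeros are negative because the coefficients are positive. Since $P$ is transcendental of order zero, Hadamard's theorem gives an infinite product $P(z)=\prod(1+z/\alpha_\ell)$. Its logarithmic derivative yields (8).

The other statements follow term by term. For the lower bounds in (9) keep one term, and for the upper bounds use $\beta_{i\ell}\ge\alpha_\ell/B$. □

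From (2),

$$e^{-y_i^2/2\sigma^2}\le p(s;y_i)\le e^{s/2}\max_\ell\,2^\ell e^{-(\ell-y_i)^2/2\sigma^2}\le Be^{s/2}.$$

Hence $|x|\le B$ on the level set $\mathcal L=\{x\ge0:J(x)\le J(x^{(0)})\}$. Since $J$ is a strictly convex function of $Hx$, its minimizers form a non-empty polytope

$$X^*=\{x\ge0:Hx=s^*\}.$$

Here $s^*$ belongs to the cone $K$ generated by the columns of $H$. With $u_i^*=u_i(s_i^*)$, it is characterized in $K$ by the Karush–Kuhn–Tucker conditions

$$\lambda:=H^T(1-u^*)\ge0,\qquad\langle1-u^*,s^*\rangle=0. \tag{10}$$

In particular, every minimizer vanishes where $\lambda_j>0$. By Taylor's formula, $\Delta(x)=J(x)-\min J$ satisfies on $\mathcal L$

$$\langle\lambda,x\rangle+B^{-1}|Hx-s^*|^2\le\Delta(x)\le\langle\lambda,x\rangle+B|Hx-s^*|^2. \tag{11}$$

To describe the dependence on $y$ we use the standard subdivision of space associated with a polyhedral cone (see, for instance, [13]). Let $K^\circ$ be the polar cone. For a face $F$ of $K$, including $\{0\}$ and $K$, set

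$$I_F=\{j:H_j\in F\},\qquad N_F=K^\circ\cap F^\perp,$$

and let $P_F$ be the orthogonal projector onto $\operatorname{span}F$. Note that $H_j\notin\operatorname{span}F$ for $j\notin I_F$.

By Moreau's decomposition, every $v\in\mathbb R^m$ is in a unique way the sum of two orthogonal vectors $\Pi v\in K$ and $\Pi^\circ v\in K^\circ$. The $m$-dimensional cones $F+N_F$, called *cells*, cover $\mathbb R^m$ and have disjoint interiors. On the cell of $F$ we have $\Pi=P_F$. Two cells meet in dimension $m-1$ exactly when one of the two faces, $F$, is a facet of the other, $G$. Their intersection $\Gamma=F+N_G$ is then called a *wall*.

We associate with the data the vector

$$v=s^*+(u^*-1)\in\Omega:=\{v:1+\Pi^\circ v>0\}. \tag{12}$$

By (10), the two summands are $\Pi v$ and $\Pi^\circ v$.

Let $\mathcal A$ be the finite family of hyperplanes $W\oplus F^\perp$, where $F\ne\{0\}$ is a face and $W$ is a subspace of codimension one in $\operatorname{span}F$ spanned by a (possibly empty) set of columns. Every wall lies in a member of $\mathcal A$. Let $d\le d'$ be the distances from $v$ to the nearest and second nearest members, both truncated at 1. If there is only one member, put $d'=1$.

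Finally, let $Q$ and $U$ be the diagonal matrices with entries $-u_i'$ and $\partial u_i/\partial y_i$, evaluated at $s_i^*$. Let $Q_F$ be the restriction of $P_FQ$ to $\operatorname{span}F$, with $\det Q_{\{0\}}=1$.

**Lemma 2.** *The map $y\mapsto v$ is a bijection of $\mathbb R^m$ onto $\Omega$, with locally Lipschitz inverse. The vector $v$ has a density $\rho$ on $\Omega$, which agrees on the cell of $F$ with the positive continuous function*

$$\rho_F(v)=p_Y(y)\,\frac{\det Q_F}{\det U}. \tag{13}$$

*For every fixed power $B$ of $M$ and all $\eta,\eta'>0$,*

$$B\rho(v)\le C(1+|v|)^{-m-1},\qquad\mathbb E[B;d\le\eta]\le C\eta,\qquad\mathbb E[B;d\le\eta,\ d'\le\eta']\le C\eta\eta'. \tag{14}$$

**Proof.** Given $v\in\Omega$, lemma 1 provides a unique $y$ such that $u_i((\Pi v)_i)=1+(\Pi^\circ v)_i$ for all $i$. For these data, $s^*=\Pi v$ satisfies (10). This defines the inverse map, which is locally Lipschitz by the implicit function theorem. Inside the cell of $F$ its derivative is $U^{-1}(\mathrm{Id}-P_F+QP_F)$. The second factor is block triangular with determinant $\det Q_F$, and (13) follows.

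Poisson variables have all exponential moments, and the Gaussian density decays faster than any exponential. Hence $Bp_Y(y)$ is bounded for every $B$. Since $|v|\le B$ and $\det Q_F/\det U\le B$, we obtain the first inequality in (14). The other two follow by integrating it over a slab and over the intersection of two non-parallel slabs. □

## 3. The iterative algorithm

One step of (4) is $x^+=xr$, where $r=H^Tu$, $u_i=u_i(s_i)$ and $s=Hx$. We use the Kullback–Leibler divergence $D(z,x)=\sum_j\{z_j\ln(z_j/x_j)-z_j+x_j\}$ and the elementary scalar bounds

$$\frac{(z-x)^2}{2\max(z,x)}\le z\ln\frac zx-z+x\le\min\Big\{\frac{(z-x)^2}x,\ |z-x|\Big(1+\ln^+\frac zx\Big)\Big\}. \tag{15}$$

The next lemma and proposition adapt the classical argument for Poisson data [5, 6, 8, 16]. We allow comparison points that are not minimizers, since these will be needed for uniformity.

**Lemma 3.** *Let $x\in\mathcal L$, $x>0$, and $\delta=\Delta(x)^{1/2}$. Then*

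$$\Delta(x)-\Delta(x^+)\ge B^{-1}\sum_jx_j(r_j-1)^2\ge B^{-1}|x^+-x|^2, \tag{16}$$

$$|\ln r_j-\ln(1-\lambda_j)|\le B\delta. \tag{17}$$

*Moreover, if $z\ge0$ vanishes wherever $\lambda_j>0$, then*

$$D(z,x)-D(z,x^+)\ge\delta^2-B_1\delta\,|Hz-s^*|. \tag{18}$$

**Proof.** By concavity of the logarithm,

$$\ln\frac{(Hx^+)_i+\beta_{i\ell}}{s_i+\beta_{i\ell}}\ge\sum_j\frac{H_{ij}x_j}{s_i+\beta_{i\ell}}\ln r_j.$$

Summing over $i,\ell$ and using (8), we get $J(x)-J(x^+)\ge D(x^+,x)$. With (15) and $x_j,r_j\le B$, this gives (16).

Next, $r_j/(1-\lambda_j)$ is the mean of the numbers $u_i/u_i^*$ with weights $H_{ij}u_i^*/(1-\lambda_j)$. By (9) and (11), $|\ln(u_i/u_i^*)|\le B\delta$, which proves (17).

Where $\lambda_j=0$, Jensen's inequality gives $\ln r_j\ge\sum_iH_{ij}u_i^*\ln(u_i/u_i^*)$. We also have

$$D(z,x)-D(z,x^+)=\sum_jz_j\ln r_j+\sum_is_i(1-u_i),$$

and $\sum s_i^*=\sum s_i^*u_i^*$ by (10). Therefore

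$$D(z,x)-D(z,x^+)-\Delta(x)\ge\sum_i(Hz-s^*)_iu_i^*\ln\frac{u_i}{u_i^*}+\sum_i\Phi_i(s_i),$$

where

$$\Phi_i(s)=s_i^*u_i^*\Big(1+\ln\frac{u_i(s)}{u_i^*}\Big)-su_i(s)+f_i(s)-f_i(s_i^*).$$

Now $\Phi_i(s_i^*)=0$, and by lemma 1 the derivative $\Phi_i'=(u_i'/u_i)(s_i^*u_i^*-su_i)$ has the sign of $s-s_i^*$. Thus $\Phi_i\ge0$, and (18) follows. □

**Proposition 1.** *For every $y$, the sequence $\Delta_k$ is non-increasing and the iterates converge to a minimizer of $J$.*

**Proof.** By (16), $\Delta_k$ is non-increasing and the iterates stay in the compact set $\mathcal L$. By (18),

$$D(z,x^{(k+1)})\le D(z,x^{(k)})-\Delta_k,\qquad z\in X^*. \tag{19}$$

Hence $\Delta_k\to0$, and any cluster point $z$ belongs to $X^*$. For such a $z$, the sequence $D(z,x^{(k)})$ is non-increasing and has a subsequence tending to zero. So $x^{(k)}\to z$. □

We turn to uniform estimates. The obstacle is that a component may fall far below its limiting value and then need a long time to recover. The following lemma bounds this effect at all scales. We write $\delta_k=\Delta_k^{1/2}$, and $\Lambda(\eta)$ denotes a quantity of the form

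$$\Lambda(\eta)=\big[M(1+\ln^+(1/\eta))\big]^C.$$

**Lemma 4.** *Let $\tau_j=\max\{z_j:z\in X^*\}$. For every $y$, every $k\ge1$ and every $\eta>0$,*

$$k\delta_k\le\sum_{l<k}\delta_l\le\Lambda(1/k),\qquad k_{\eta^2}\le\frac{\Lambda(\eta)}\eta. \tag{20}$$

*If $\tau_j>0$, then*

$$x_j^{(k)}\ge\tau_je^{-\Lambda(\tau_j)}\qquad\text{for all }k. \tag{21}$$

**Proof.** Put $\eta_j=4nB_1\tau_j$ and

$$\Sigma(\eta)=1+\sum_{k:\,\delta_k>\eta}\delta_k.$$

This function is finite and non-increasing, with $\Sigma(\infty)=1$. We first show that, if $\tau_j>0$,

$$\ln(\tau_j/x_j^{(k)})\le B\,\Sigma(\eta_j)\qquad\text{for all }k. \tag{22}$$

Let $k'$ be the first index with $\delta_{k'}\le\eta_j$. Every $j'$ with $\tau_{j'}>0$ has $\lambda_{j'}=0$. Hence (6) and (17) give $\ln(\tau_{j'}/x_{j'}^{(k)})\le B\Sigma(\eta_j)$ for $k\le k'$.

For larger $k$ we use Hoffman's theorem [7]: the distance from a point to the non-empty solution set of a system of linear equations and inequalities is at most $C$ times the violation of the system, with $C$ depending only on the coefficient matrix. Applied to $Hz=s^*$, $z\ge0$, $z_j\ge\tau_j$, it provides $z\in X^*$ with $z_j=\tau_j$ and $|z-x^{(k')}|\le B\tau_j$. By (15) and (19), for $k\ge k'$,

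$$\tau_j\big(\ln(\tau_j/x_j^{(k)})-1\big)\le D(z,x^{(k)})\le D(z,x^{(k')})\le B\tau_j\Sigma(\eta_j).$$

This proves (22).

For $\theta>0$, let $\theta^\sharp$ be the least $\eta_j$ strictly larger than $\theta$, or $\infty$ if there is none. The indices with $\theta/2<\delta_k\le\theta$ are consecutive. Suppose there are some, and let $k''$ be the first. Hoffman's theorem gives a point of $X^*$ within $B\theta$ of $x^{(k'')}$. Define $z$ by setting to zero the components of this point for which $\eta_j\le\theta$. Then $|Hz-s^*|\le\theta/(4B_1)$, while (15) and (22) give

$$D(z,x^{(k'')})\le B\theta\,\Sigma(\theta^\sharp).$$

By (18), $D(z,x^{(k)})$ decreases by at least $\theta\delta_k/4$ at each of the indices considered. Consequently,

$$\sum_{\theta/2<\delta_k\le\theta}\delta_k\le B\,\Sigma(\theta^\sharp).$$

Summing over $\theta=2\eta,4\eta,\dots$ and using $\delta_0\le B$, we get

$$\Sigma(\eta)\le B\,(1+\ln^+(1/\eta))\,\Sigma(\eta^\sharp).$$

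The increasing sequence $\eta,\eta^\sharp,\eta^{\sharp\sharp},\dots$ reaches $\infty$ in at most $n+1$ steps. Therefore $\Sigma(\eta)\le\Lambda(\eta)$. This implies (20) and, together with (22), it implies (21). □

**Proposition 2.** *There is a power $B_2$ of $M$ with the following property. Suppose $d>0$, and let $k_*$ be the first index with $\delta_{k_*}\le d/B_2$. Then*

$$k_*\le\Lambda(d)/d,\qquad\Delta_l\le B\Delta_k\,e^{-(l-k)d/B}\quad(l\ge k\ge k_*). \tag{23}$$

*In particular, the iterates converge geometrically with probability one. Moreover, for every $y$ and $k\ge1$,*

$$k^2\Delta_k\le\Lambda(1/k)\,(1+kd)^{-2}. \tag{24}$$

**Proof.** The bound on $k_*$ follows from (20). The ball of radius $d$ about $v$ lies in the cell of some face $F$. Hence $u^*-1+w\in K^\circ$ for all $w\in F^\perp$ with $|w|\le d$, and so $\lambda_j\ge cd$ for $j\notin I_F$.

Let $x=x^{(k)}$ with $k\ge k_*$, and let $x_F$ be obtained by setting to zero its components outside $I_F$. By (11),

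$$\sum_{j\notin I_F}x_j\le C\Delta_k/d,\qquad|Hx_F-s^*|\le B\delta_k.$$

If $B_2$ is large enough, the columns with $j\in I_F$ and $x_j\ge d/(2n)$ span $\operatorname{span}F$. Otherwise they lie in one of the subspaces $W$ defining $\mathcal A$, and

$$d\le\operatorname{dist}(v,W\oplus F^\perp)=\operatorname{dist}(s^*,W)\le B\delta_k+d/2<d.$$

We can therefore change these components of $x_F$ by at most $B\delta_k\le d/(2n)$ to obtain a point $z\in X^*$. By (15),

$$D_k:=\min_{z\in X^*}D(z,x^{(k)})\le B\Delta_k/d.$$

Then (19) gives $D_{k+1}\le(1-d/B)D_k$. With the monotonicity of the gap, it also gives $\Delta_{l+\lfloor1/d\rfloor}\le d\,D_l$. These three inequalities imply (23) for $l\ge k+\lfloor1/d\rfloor$, and for the remaining $l$ monotonicity is enough.

By (16), the increments of the iterates also decay geometrically. By (14), $d>0$ almost surely.

Finally, (24) follows directly from (20) if $kd\le1$. If $kd>1$ and $k_*>k/2$, then $kd\le2\Lambda(d)\le2\Lambda(1/k)$, and (20) again suffices. If $k_*\le k/2$, apply (20) at $\lceil k/2\rceil$ and then (23). □

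## 4. The mean behavior of the algorithm

Let $\Gamma=F+N_G$ be a wall. Let $\nu$ be the unit vector of $\operatorname{span}G$ that is orthogonal to $F$ and points into $G$. Put

$$I=I_G\setminus I_F,\qquad g_j=\langle H_j,\nu\rangle\in(0,1]\quad(j\in I),\qquad g=\min_{j\in I}g_j.$$

We also need the following functions of the data, or equivalently of $v$:

$$a=\min_{\omega\in\nu+\operatorname{span}F}\langle Q\omega,\omega\rangle=\frac{\det Q_G}{\det Q_F},\qquad t=\langle v,\nu\rangle,\qquad\mu=at_+-t_-,\qquad\xi_k=\sum_{j\in I}g_jx_j^{(k)}.$$

The second expression for $a$ is the Schur complement formula, and $B^{-1}\le a\le B$. The cell of $G$ lies in $t\ge0$ and that of $F$ in $t\le0$.

For $\gamma>0$ and $A\ge1$, consider the set of data

$$\mathcal G_k=\big\{M\le(\ln k)^\gamma,\quad kd\le(\ln k)^A,\quad d'\ge(\ln k)^{-A}\big\}.$$

For every fixed power $B$ of $M$, its complement satisfies

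$$\mathbb E\big[B(1+kd)^{-2};\mathcal G_k^c\big]\le Ck^{-1}(\ln k)^{-A}. \tag{25}$$

Indeed, write $(1+kd)^{-2}=\int_{kd}^\infty2(1+w)^{-3}\,\mathrm dw$ and apply (14) to the failure of each of the three conditions. When the first one fails, use $1\le M^{A/\gamma}(\ln k)^{-A}$.

For large $k$ we have $d\le d'/8$ on $\mathcal G_k$. Let $v_0$ be the projection of $v$ onto the nearest hyperplane of $\mathcal A$. The open ball of radius $d'/2$ about $v_0$ meets no other member of $\mathcal A$. So either it lies in a single cell, or it is divided into two halves by a unique wall containing $v_0$.

The gap near a wall is described by the functions

$$\psi(w)=\frac w{e^w-1},\qquad\phi(w)=\tfrac12\psi(|w|)^2+w_-\,\psi(|w|),$$

with $\psi(0)=1$. The function $\phi$ is Lipschitz and decays exponentially, and

$$\int_{\mathbb R}\phi(w)\,\mathrm dw=\int_0^\infty\frac{w^2e^w}{(e^w-1)^2}\,\mathrm dw=\frac{\pi^2}3. \tag{26}$$

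**Proposition 3.** *For every sufficiently small $\gamma>0$ and every $A\ge1$ there is a sequence $\chi_k$, tending to zero faster than any power of $1/\ln k$, such that the following holds uniformly on $\mathcal G_k$ as $k\to\infty$. If $v_0$ belongs to no wall, then $k^2\Delta_k=O(\chi_k)$. If $v_0$ belongs to the wall $\Gamma$, then*

$$\xi_k=\frac{\psi(-g\mu k)}{agk}\big(1+O(\chi_k)\big),\qquad k^2\Delta_k=\frac{\phi(g\mu k)}{ag^2}+O(\chi_k). \tag{27}$$

The proof is given in the appendix.

**Remark.** If $v$ lies on a wall and on only one member of $\mathcal A$, then (27) gives $\Delta_k\sim1/(2ag^2k^2)$. Thus, for every $H$, geometric convergence does fail for some data.

### 4.1. The mean gap

We can now prove the main result. Define

$$\kappa=\sum_{\Gamma=F+N_G}\frac1{g^3}\int_{\Gamma\cap\Omega}\frac{\rho_F(v)}{a(v)}\,\mathrm dS(v). \tag{28}$$

The sum is over all walls, and $\mathrm dS$ is the $(m-1)$-dimensional measure (a unit mass if $m=1$). This number depends only on $H,b,\sigma,\bar x$.

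**Proposition 4.** *For every $H$ satisfying (1), all $b\ge0$, $\bar x\ge0$, $\sigma>0$, and every initial guess satisfying (6), we have $0<\kappa<\infty$ and*

$$\lim_{k\to\infty}k^3\,\mathbb E\big[J(x^{(k)})-\min J\big]=\frac{\pi^2}3\kappa.$$

*If $H$ is injective and $x^*$ is the ML solution, then also $\mathbb E|x^{(k)}-x^*|^2=O(k^{-3})$.*

**Proof.** The integrals in (28) are finite by (14). There is at least one wall, because $K$ is pointed and different from $\{0\}$. Every wall is a cone and $\Omega$ is a neighborhood of the origin, so $\kappa>0$.

Choose $A$ larger than the exponent of $\Lambda$ in (24). Then (24) and (25) give $\mathbb E[\Delta_k;\mathcal G_k^c]=o(k^{-3})$. By (14), $\mathcal G_k$ has probability at most $C(\ln k)^A/k$. Hence the error terms in proposition 3 also contribute $o(k^{-3})$.

It remains to integrate the leading term of (27) for each wall. In the coordinates $v=v_0+w\nu/k$, its contribution to $k^3\mathbb E\Delta_k$ is

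$$\int_\Gamma\int_{\mathbb R}\mathbf 1_k\,\frac{\phi\big(g(aw_+-w_-)\big)}{ag^2}\,\rho(v)\,\mathrm dw\,\mathrm dS(v_0). \tag{29}$$

Here $a=a(v)$. The indicator $\mathbf 1_k$ requires that $v\in\Omega$, that the corresponding data lie in $\mathcal G_k$, and that the hyperplane of $\Gamma$ be the nearest one. By (14) and the decay of $\phi$, the integrand is at most

$$CM^{-1}(1+|w|)^{-2}(1+|v_0|)^{-m-1},$$

so dominated convergence applies.

If $v_0\notin\Omega$ and $v\in\Omega$, then some $u_i^*$ is at most $|w|/k$. By (9) this forces $M\to\infty$, so for $v_0\notin\Omega$ the integrand tends to zero.

Almost every $v_0\in\Gamma\cap\Omega$ lies on no other member of $\mathcal A$, and then $\mathbf 1_k\to1$. The density tends to $\rho_F(v_0)$ for $w<0$, and to $\rho_G(v_0)=a(v_0)\rho_F(v_0)$ for $w>0$. Thus (29) converges to

$$\int_{\Gamma\cap\Omega}\frac{\rho_F}{ag^2}\Big\{\int_{-\infty}^0\phi(gw)\,\mathrm dw+a\int_0^\infty\phi(gaw)\,\mathrm dw\Big\}\mathrm dS.$$

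By (26), the expression in braces equals $\pi^2/(3g)$. This proves the limit.

All the upper bounds above remain valid with an additional factor $B$, so $\mathbb E[B\Delta_k]=O(k^{-3})$. The last assertion then follows from (11). □

**Remark.** If $H$ is the identity and $b=0$, the pixels decouple. Pixel $i$ is degenerate at $y_i=1/2$, where $U_{ii}=\sigma^{-2}$ and $a=1-e^{-1/\sigma^2}$. Denoting by $p_{Y_i}$ the density of $y_i$, we get

$$\kappa=\frac{\sigma^2}{1-e^{-1/\sigma^2}}\sum_ip_{Y_i}(1/2).$$

### 4.2. The mean number of iterations

**Proposition 5.** *Under the assumptions of proposition 4, without injectivity, there are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*

$$c\ln^2(1/\varepsilon)\le\mathbb E\,k_\varepsilon\le C\ln^2(1/\varepsilon).$$

**Proof.** Put $L=\ln(1/\varepsilon)$ and $\mathcal S_\ell=\{2^{-\ell-1}<d\le2^{-\ell}\}$ for $\ell\ge0$. We first show that

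$$\mathbb E[k_*;\mathcal S_\ell]\le C(\ell+1). \tag{30}$$

By (14) and (23), it suffices to consider large $\ell$. Take $k=\ell2^\ell$. On $\mathcal S_\ell\cap\mathcal G_k$, proposition 3 gives $\delta_k\le B/k\le Bd/\ell$. Since $M\le(\ln k)^\gamma$, this is at most $d/B_2$ if $\gamma$ is small enough. Hence $k_*\le k$ there, and by (14) this set contributes at most $C\ell$.

On the whole of $\mathcal S_\ell$, (23) and $kd\le\ell$ give

$$k_*\le B\ell^C2^\ell(1+kd)^{-2}.$$

By (25), with $A$ large, the set $\mathcal S_\ell\setminus\mathcal G_k$ contributes a bounded amount. This proves (30).

By (23), $k_\varepsilon\le k_*+BL/d$. Therefore $\mathbb E[k_\varepsilon;\mathcal S_\ell]\le C(\ell+L)$, and the sum over all $\ell$ with $2^{-\ell}>\varepsilon$ is $O(L^2)$. The remaining data have $d\le\varepsilon$. By (14) and (20), they contribute at most $CL^C\varepsilon^{1/2}$. This proves the upper bound.

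For the lower bound, fix a wall and a compact set $V\subset\Gamma\cap\Omega$ of positive measure that meets no other member of $\mathcal A$. Consider the data with

$$v=v_0-d\nu,\qquad v_0\in V,\quad0<d\le d_0.$$

If $d_0$ is small, $M$ is bounded on this set, and $d'$ and $\rho$ are bounded below. Moreover, $\mu=-d$ and $\lambda_j=g_jd$ for $j\in I$.

Take $k=\lceil T/d\rceil$, with $T$ a large constant, and decrease $d_0$ if necessary. Then (27) gives $\delta_k\le d/B_2$ and $\xi_k\ge cd$. By (23), $\sum_{l\ge k}\delta_l\le C$. Thus (17) yields $x_j^{(l)}\ge c\,x_j^{(k)}(1-d)^{l-k}$ for $j\in I$ and $l\ge k$, and by (11)

$$\Delta_l\ge d\,\xi_l\ge c\,d^2e^{-2dl}.$$

By monotonicity, the bound $\Delta_l\ge c\,d^2e^{-2dl}$ also holds for $l<k$. It follows that $k_\varepsilon\ge L/(5d)$ when $d\ge\varepsilon^{1/4}$ and $\varepsilon$ is small. Integration over $\varepsilon^{1/4}\le d\le d_0$ gives $\mathbb Ek_\varepsilon\ge cL^2$. □

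## 5. Concluding remarks

The read-out noise is essential in (7). Take pure Poisson data with $m=n=1$, $H=1$ and $b=1$. The value $y=1$ has positive probability, and for this value the iteration is $x^+=x/(1+x)$, with $\Delta_k\sim1/(2k^2)$. The mean gap is then at least of order $k^{-2}$, and the mean number of iterations at least of order $\varepsilon^{-1/2}$. Any positive read-out variance removes this obstruction.

Since only (1) is required of $H$, the results cover the boundary-corrected iteration (38) of [2], in which there are more unknowns than data. After stacking the matrices, they also cover the multiple-image iteration (40) of that paper. They do not cover its ordered-subsets variant or its approximations of the quotient $q/p$.

Our statements are asymptotic for a fixed imaging system. For an ill-conditioned matrix, the constants and the time needed to reach the asymptotic regime may be very large. The results concern the computation of ML solutions and do not remove the need for regularization.

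## Appendix

We prove proposition 3 by reducing the iteration near a wall to a scalar logistic recursion. Second-order recursions of this type were used in [12] at exactly degenerate points. Here the reduction has to be uniform in the distance to the wall.

By (17), (20) and (21), there is a constant $C_0\ge1$ such that $\Lambda$, taken with exponent $C_0$, is valid in (21) and satisfies

$$\sum_{l'<l}\big|\ln r_j(x^{(l')})-\ln(1-\lambda_j)\big|\le\Lambda(1/l).$$

Let $\gamma\le1/(6C_0^2)$, and put

$$k_0=\big\lceil\exp\big((\ln k)^{1/(3C_0)}\big)\big\rceil,\qquad\epsilon=k_0^{-1/3},\qquad\chi_k=k_0^{-1/4}.$$

With this exponent we have, on $\mathcal G_k$,

$$\Lambda(d'/4)=o(\ln k_0),\qquad\Lambda(1/k_0)=o(\ln k). \tag{A.1}$$

We write $X=\tilde O(Y)$ if $|X|\le k_0^{o(1)}Y$, uniformly on $\mathcal G_k$ and for iteration indices $1\le l\le2k$. Every fixed power of $\ln k$ is $\tilde O(1)$. Thus $B$ and $1/d'$ are $\tilde O(1)$, while $d=\tilde O(1/k)$ and $\delta_l=\tilde O(1/l)$. The symbols $x,s,u,r$ refer to iteration $l$.

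*The nondegenerate components.* If $v_0$ belongs to no wall, let $F=G$ be the face of its cell. In either case, $v$ stays in its cell when it is moved by a vector of $\operatorname{span}F\oplus G^\perp$ of length at most $d'/4$. Moving it by $-d'H_j/4$ shows that $\tau_j\ge d'/4$ for $j\in I_F$. Moving it in $G^\perp$ shows that $\lambda_j\ge cd'$ for $j\notin I_G$. By (21), (A.1) and (11),

$$1/x_j^{(l)}=\tilde O(1)\quad(j\in I_F),\qquad x_j^{(l)}=\tilde O(l^{-2})\quad(j\notin I_G). \tag{A.2}$$

By (16) and the Cauchy–Schwarz inequality, the path of the iterates between indices $l$ and $2l$ has length at most $(Bl\Delta_l)^{1/2}=\tilde O(l^{-1/2})$. Summing over dyadic blocks and using (A.2), we get

$$\ln\big(x_j^{(l)}/x_j^{(k_0)}\big)=\tilde O(k_0^{-1/2}),\qquad j\in I_F,\quad k_0\le l\le2k. \tag{A.3}$$

*Reduction to one variable.* Suppose that $v_0\in\Gamma$. On both sides of the wall,

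$$\langle\nu,s^*\rangle=t_+,\qquad P_G(u^*-1)=-t_-\nu.$$

In particular, $\lambda_j=0$ on $I_F$ and $\lambda_j=g_jt_-$ on $I$. By (A.2), $s-s^*$ is within $\tilde O(l^{-2})$ of $\operatorname{span}G$, and

$$\langle\nu,s-s^*\rangle=\xi_l-t_++\tilde O(l^{-2}). \tag{A.4}$$

It follows that $\xi_l=\tilde O(1/l)$.

Let $\omega$ be the minimizer in the definition of $a$. Then $|\omega|\le B$ and $P_GQ\omega=a\nu$. Since $u-u^*=-Q(s-s^*)+\tilde O(l^{-2})$, we obtain

$$\langle\omega,u-1\rangle=\mu-a\xi_l+\tilde O(l^{-2}).$$

For $j\in I$, write $H_j=g_j\omega+\sum_{j'\in I_F}\theta_{jj'}H_{j'}$ with $|\theta_{jj'}|\le B$. For $j\in I_G$ and $l\ge k_0$ we have $r_j-1=\langle H_j,u-1\rangle=\tilde O(1/l)$, and hence $\ln r_j=\langle H_j,u-1\rangle+\tilde O(l^{-2})$. Therefore

$$\ln r_j-\sum_{j'\in I_F}\theta_{jj'}\ln r_{j'}=g_j(\mu-a\xi_l)+\tilde O(l^{-2}),\qquad j\in I.$$

We sum over the iterations and use (A.3). For $j\in I$ and $k_0\le l\le2k$, the result is

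$$x_j^{(l)}=x_j^{(k_0)}e^{g_jS_l}(1+O(\epsilon)),\qquad S_l=\sum_{l'=k_0}^{l-1}(\mu-a\xi_{l'}). \tag{A.5}$$

Moreover, (6), (A.1) and $k_0\lambda_j=o(1)$ give $x_j^{(k_0)}\ge k^{-o(1)}$ for $j\in I$.

*The scalar recursion.* Define

$$\zeta_l=g\,e^{gS_l}\sum_{j\in I:\,g_j=g}x_j^{(k_0)}.$$

By (A.5),

$$\frac{\xi_l}{\zeta_l}=(1+O(\epsilon))(1+R_l),\qquad0\le R_l\le k^{o(1)}\sum_{j\in I:\,g_j>g}e^{(g_j-g)S_l}.$$

Since $\zeta_{l+1}=\zeta_le^{g(\mu-a\xi_l)}$ and $a\xi_l=O(\epsilon)$, we have

$$\frac1{\zeta_{l+1}}=e^{-g\mu}\Big\{\frac1{\zeta_l}+ag\,(1+O(\epsilon))(1+R_l)\Big\}. \tag{A.6}$$

Put $k_1=\lceil\sqrt k\rceil$. For $l\le k_1$ we have $S_l\le l|\mu|\le1$, so $R_l\le k^{o(1)}$. Then (A.6) gives $1/\zeta_{k_1}\le k^{1/2+o(1)}$.

For $k_1\le l\le2k$ we have $\zeta_l\le2\xi_l\le k^{-1/2+o(1)}$. Hence $e^{gS_l}\le k^{-1/2+o(1)}$, and so $R_l\le k^{-c}=O(\epsilon)$. Solving (A.6), we find

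$$\frac1{\zeta_l}=\frac{e^{-g\mu(l-k_1)}}{\zeta_{k_1}}+ag\,(1+O(\epsilon))\sum_{i=1}^{l-k_1}e^{-g\mu i}.$$

Let $k/2\le l\le2k$ and $Z=\max(1,e^{-g\mu l})$. The first term on the right is at most $k^{1/2+o(1)}Z$. Up to an error of the same size, the sum equals

$$\int_0^le^{-g\mu w}\,\mathrm dw=\frac l{\psi(-g\mu l)}\ge\frac{lZ}{1+g|\mu|l}\ge k^{1-o(1)}Z.$$

Consequently,

$$\xi_l=\frac{\psi(-g\mu l)}{agl}(1+O(\epsilon)),\qquad k/2\le l\le2k. \tag{A.7}$$

This proves the first formula in (27).

*The gap.* We consider both cases again. Each of the intervals $[k-k_1,k]$ and $[k,k+k_1]$ contains an index $l$ with

$$\Delta_l-\Delta_{l+1}\le\Delta_{k-k_1}/k_1=\tilde O(k^{-5/2}).$$

At such an index, (16) gives $\sum_jx_j(r_j-1)^2=\tilde O(k^{-5/2})$.

For $j\notin I_G$ we have $1-r_j\ge\lambda_j-B\delta_l\ge cd'$, so $x_j=\tilde O(k^{-5/2})$. For $j\in I_F$, (A.2) gives $\langle H_j,u-u^*\rangle=r_j-1=\tilde O(k^{-5/4})$. Thus

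$$(\mathrm{Id}-P_G)(s-s^*)=\tilde O(k^{-5/2}),\qquad P_FQ(s-s^*)=\tilde O(k^{-5/4}). \tag{A.8}$$

If $F=G$, then (A.8) and (9) imply $s-s^*=\tilde O(k^{-5/4})$. By (11), $\Delta_l=\tilde O(k^{-5/2})$. Taking the index $l\le k$ and using monotonicity, we obtain the first assertion of the proposition.

If $v_0\in\Gamma$, decompose $P_G(s-s^*)$ along $\omega$ and $\operatorname{span}F$. Since $P_FQ\omega=0$, equations (A.4) and (A.8) give

$$s-s^*=(\xi_l-t_+)\,\omega+\tilde O(k^{-5/4}).$$

Taylor's formula then yields

$$\Delta_l=\langle\lambda,x\rangle+\tfrac12\langle Q(s-s^*),s-s^*\rangle+\tilde O(k^{-3})=t_-\xi_l+\tfrac a2(\xi_l-t_+)^2+\tilde O(k^{-9/4}).$$

Inserting (A.7) and using $\psi(-w)=\psi(w)+w$, we get

$$\Delta_l=\frac{\phi(g\mu l)}{ag^2l^2}+\tilde O(\epsilon k^{-2}).$$

The function $\phi$ is bounded and Lipschitz, and $|l-k|\le k_1$. So $l$ may be replaced by $k$ on the right without changing the order of the error. By monotonicity, $\Delta_k$ lies between the values of $\Delta_l$ at the two selected indices. This proves the second formula in (27). □

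## References

[1] Ben-Hur A, Feinberg J, Fishman S and Siegelmann H T 2003 Probabilistic analysis of a differential equation for linear programming *J. Complexity* **19** 474–510

[2] Benvenuto F, La Camera A, Theys C, Ferrari A, Lantéri H and Bertero M 2008 The study of an iterative method for the reconstruction of images corrupted by Poisson and Gaussian noise *Inverse Problems* **24** 035016

[3] Chouzenoux E, Jezierska A, Pesquet J-C and Talbot H 2015 A convex approach for image restoration with exact Poisson–Gaussian likelihood *SIAM J. Imaging Sci.* **8** 2662–82

[4] Chu C-N and Li Y-H 2026 Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework, arXiv:2610.16335

[5] Cover T M 1984 An algorithm for maximizing expected log investment return *IEEE Trans. Inf. Theory* **30** 369–73

[6] Csiszár I and Tusnády G 1984 Information geometry and alternating minimization procedures *Stat. Decisions* Suppl. **1** 205–37

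[7] Hoffman A J 1952 On approximate solutions of systems of linear inequalities *J. Res. Natl Bur. Stand.* **49** 263–5

[8] Iusem A N 1992 A short convergence proof of the EM algorithm for a specific Poisson model *Braz. J. Probab. Stat.* **6** 57–67

[9] Llacer J and Nuñez J 1990 Iterative maximum likelihood and Bayesian algorithms for image reconstruction in astronomy *The Restoration of HST Images and Spectra* ed R L White and R J Allen (Baltimore: Space Telescope Science Institute) pp 62–9

[10] Luo Z-Q and Tseng P 1992 On the linear convergence of descent methods for convex essentially smooth minimization *SIAM J. Control Optim.* **30** 408–25 (for the error-bound approach to geometric convergence followed in section 3)

[11] Modrzyk T, Etxebeste A, Bretin É and Maxim V 2026 A convergent plug-and-play majorization-minimization algorithm for Poisson inverse problems, arXiv:2603.24156

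[12] Nakagawa K, Takei Y, Hara S and Watabe K 2020 Analysis of the convergence speed of the Arimoto–Blahut algorithm by the second order recurrence formula, arXiv:2009.08780

[13] Robinson S M 1992 Normal maps induced by linear transformations *Math. Oper. Res.* **17** 691–714

[14] Snyder D L, Hammoud A M and White R L 1993 Image recovery from data acquired with a charge-coupled-device camera *J. Opt. Soc. Am.* A **10** 1014–23

[15] Spingarn J E and Rockafellar R T 1979 The generic nature of optimality conditions in nonlinear programming *Math. Oper. Res.* **4** 425–30

[16] Vardi Y, Shepp L A and Kaufman L 1985 A statistical model for positron emission tomography *J. Am. Stat. Assoc.* **80** 8–20

[17] Wang L and Zhang C 2018 Zeros of the deformed exponential function *Adv. Math.* **332** 311–48

[18] Zhao R 2021 Convergence rate analysis of the multiplicative gradient method for PET-type problems, arXiv:2109.05601
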